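# Pretimed Control Is Asymptotically Optimal over a Fixed Horizon on Large One-Way Traffic Grids with Independent Demands and Few Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare pretimed and adaptive traffic light control in a Stochastic Flow Model (SFM) of an $n\times n$ grid of eastbound and northbound streets. The model has a common saturation flow, a positive clearance time at every switch, and no minimum green time. The cost is the mean queue content per street over a fixed horizon. Suppose that the streets have independent demands and that a fraction $O(1/n)$ of the flow turns at each light. We prove that the advantage of the best controller over the best pretimed plan tends to zero as $n\to\infty$. This holds uniformly over the demand distributions, even if the controller knows the future. Without turns, and with identically distributed demands in each direction, one schedule shared by all lights is within $O(n^{-1/2})$ of optimal, and this order is sharp. In that case, for a class of stationary demands that includes Poisson arrivals, periodic green waves are also asymptotically optimal for the long-run average cost.

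## 1. Introduction

The Traffic Light Control (TLC) problem asks how to time a set of signals so that vehicles wait as little as possible. A *pretimed* plan fixes all switching times in advance, whereas an *adaptive* controller chooses them from measurements. At an isolated intersection with random arrivals, measurements have evident value. In a network, however, a light that responds to its own queues also disturbs the platoons that its neighbors are trying to pass. This paper asks how much of the value of feedback survives in a large network.

Most existing guarantees concern stability or a restricted class of plans. Max-pressure control maximizes throughput (Varaiya, 2013), and a variant does so when switching takes time (Hsieh et al., 2017). Convergence of fixed-time networks to a periodic regime is proved in Muralidharan et al. (2015), and an approximation algorithm for offsets is given in Ouyang et al. (2019). Bavarez and Newell (1967) compare coordination schemes on a one-way street with steady flows. The closest optimality theorem known to us is that of Zhu et al. (2023). It shows that a threshold-driven green wave is optimal for one avenue with several cross streets under symmetric fluid traffic. Simulations suggest that congested grids can be insensitive to the signal policy (Laval and Zhou, 2020).

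Our starting point is Geng and Cassandras (2012), who tune the GREEN durations of two tandem intersections by Infinitesimal Perturbation Analysis (IPA) of a SFM. Although the two cycle lengths are free, their tuned values come out nearly equal. Later work added queue-dependent switching (Fleck et al., 2016) and grids with turns, transit delays and blocking (Chen and Cassandras, 2024). These methods optimize within a parametric family. They leave open whether synchronization persists at the optimum over *all* controllers, and how much that optimum improves on a pretimed plan. We answer both questions asymptotically for the one-way grid of Section 2.

- Fix the horizon and let the turning fraction be $O(1/n)$. For every demand realization, some plan with a bounded number of synchronized zones is nearly optimal. If the demands are independent, one such plan chosen in advance is nearly optimal in expectation. The demands may differ between streets and vary over time (Theorem 1).
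- Without turns, and with i.i.d. demands in each direction, one zone suffices. The optimal network cost is then the optimal *pretimed* cost of one isolated intersection, up to an error of sharp order $n^{-1/2}$ (Theorem 2).
- If these demands are also stationary and satisfy a nondegeneracy and moment condition, the optimal long-run cost converges to the infimum over periodic green waves (Theorem 3).

The mechanism is as follows. A street meets $n$ lights but holds only a bounded amount of traffic, so its flow is nearly the same at most nearby lights. Since every row of a small block conflicts with every column, the block must then behave like a single intersection. A single intersection cannot follow the fluctuations of many independent streets.

The last step is familiar from mean-field control, where the control has fixed dimension (Gast et al., 2012). Here there are $n^2$ controlled lights and only $2n$ random demands, and the work lies in showing that the extra freedom does not help. We use the energy-increment argument behind the regularity lemma for words (Axenovich et al., 2013). We also borrow from Alon et al. (2000) the idea of representing each coarse part by a much smaller one.

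Section 2 formulates the problem and states the results. Section 3 constructs the zone plans, and Section 4 treats identically distributed demands. Section 5 gives the matching example, and Section 6 concludes.

## 2. Problem Formulation

The grid has $n$ eastbound *rows*, numbered from the south, and $n$ northbound *columns*, numbered from the west. Row $i$ meets column $j$ at intersection $(i,j)$, where each has a queue. We make three assumptions:

$(i)$ Queues start empty, have unlimited storage, and can discharge at rate $h$ during GREEN.

$(ii)$ The GREEN periods of the two directions at an intersection are separated by a clearance time of at least $\ell>0$. There is no other timing constraint.

$(iii)$ A fraction $p$ of the flow leaving each queue turns onto the crossing street. We write $q=1-p$.

Fix a horizon $T$. A *schedule* is a pair $(G,H)$ of finite unions of closed intervals in $[0,T]$ with $\operatorname{dist}(G,H)\ge\ell$. These are the GREEN times of the row and the column. A *control* $u$ assigns a schedule $(G_{ij},H_{ij})$ to every intersection.

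The *demands* $A_i(t)$ and $B_j(t)$ are the amounts of traffic entering row $i$ and column $j$ during $[0,t)$. They are arbitrary nondecreasing random processes that vanish at $0$ and have finite means. A queue with cumulative input $a$ and GREEN set $G$ has the cumulative output given by the usual reflection formula (see Muralidharan et al., 2015):
$$
\Psi_Ga(t)=\inf_{0\le s\le t}\{a(s)+h\,|G\cap[s,t]|\}.\tag{1}
$$
Let $A_{ij},B_{ij}$ be the inputs and $X_{ij},Y_{ij}$ the outputs of the row and column queues at $(i,j)$. Then $A_{i1}=A_i$, $B_{1j}=B_j$, and
$$
\begin{aligned}
X_{ij}&=\Psi_{G_{ij}}A_{ij}, & A_{i,j+1}&=qX_{ij}+pY_{ij},\\
Y_{ij}&=\Psi_{H_{ij}}B_{ij}, & B_{i+1,j}&=qY_{ij}+pX_{ij}.
\end{aligned}\tag{2}
$$

This model includes transit delays on a rectangular street map. Suppose that travel from column $k$ to $k+1$ takes time $d_k$, and travel from row $k$ to $k+1$ takes time $d'_k$. Then (2) holds if time at $(i,j)$, including the horizon, is read on a clock delayed by $\sum_{k<j}d_k+\sum_{k<i}d'_k$. A *common plan*, in which all intersections use the same schedule, is thus a green wave in both directions.

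The queue contents are $x_{ij}=A_{ij}-X_{ij}$ and $y_{ij}=B_{ij}-Y_{ij}$. The sample cost is
$$
\begin{aligned}
L(u)&=\frac1{nT}\sum_{i,j}\int_0^T(x_{ij}+y_{ij})\,dt\\
&=\frac1{nT}\int_0^T\Big[\sum_i(A_i-A_{i,n+1})+\sum_j(B_j-B_{n+1,j})\Big]dt.
\end{aligned}\tag{3}
$$
We divide by $n$ rather than $n^2$ so that the cost is on the scale of the delay of a whole trip. We compare
$$
J_n^{\rm pre}=\inf_u E[L(u)]\qquad\text{and}\qquad J_n^{\rm cl}=E\big[\inf_uL(u)\big].
$$
The first is the optimal pretimed cost. The second is the cost of a *clairvoyant* controller, which knows all demands in advance. It is a lower bound on the cost of every adaptive controller, centralized or not.

To define a *zone plan of order $N$*, cut the rows and the columns into consecutive bands of $\lceil n/N\rceil$ streets, the last possibly shorter. All intersections in the same row band and column band use one schedule, whose switching times are multiples of $\ell/N$. The number of these plans is bounded independently of $n$.

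**Theorem 1.** *Given $h,\ell,T,\varepsilon>0$ and $\kappa\ge0$, there are $N$ and $n_0$ such that the following hold whenever $n\ge n_0$ and $p\le\kappa/n$.*

*(a) For every realization of the demands, some zone plan $v$ of order $N$ satisfies $L(v)\le\inf_uL(u)+\varepsilon$.*

*(b) If the $2n$ demands are independent, some deterministic zone plan $v$ of order $N$ satisfies $E[L(v)]\le J_n^{\rm cl}+2\varepsilon$.*

The condition $p\le\kappa/n$ allows a bounded mean number of turns per trip. For the next results, define the cost of one queue and the optimal pretimed cost of an isolated intersection:
$$
L_0(a,G)=\frac1T\int_0^T(a-\Psi_Ga)\,dt,\qquad
\varphi_T=\inf_{(G,H)}E[L_0(A_1,G)+L_0(B_1,H)].
$$

**Theorem 2.** *Let $p=0$, let the $A_i$ be i.i.d., and let the $B_j$ be i.i.d. Then $J_n^{\rm pre}=\varphi_T$, and common plans suffice in this infimum. Moreover,*
$$
\varphi_T-Cn^{-1/2}\le J_n^{\rm cl}\le\varphi_T,
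$$
*where $C$ depends only on $h,\ell,T$. For $T\ge2\ell$, the order $n^{-1/2}$ cannot be improved uniformly over the demand distributions.*

For a demand $A$ with stationary increments on $\mathbb R$ and mean rate $\lambda$, consider the condition
$$
E\sup_{s\ge0}\{A(0)-A(-s)-cs\}<\infty\quad\Longleftrightarrow\quad c>\lambda.\tag{4}
$$
It says that a queue served at constant rate $c$ has finite mean content exactly when $c$ exceeds the arrival rate. Poisson arrivals satisfy it.

Let $\varphi_{\rm per}$ be the infimum, over periodic schedules, of $\limsup_{T\to\infty}E[L_0(A_1,G)+L_0(B_1,H)]$. Let $\bar J_n$ be the infimum of $\liminf_{T\to\infty}E[L(u)]$ over all controllers on $[0,\infty)$, including clairvoyant ones.

**Theorem 3.** *In the setting of Theorem 2, suppose that $A_1$ and $B_1$ have stationary increments and each satisfies (4). Then $\bar J_n\le\varphi_{\rm per}$ and $\bar J_n\to\varphi_{\rm per}$ as $n\to\infty$.*

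We record the properties of (1) used below. Let $\mathcal F$ be the set of nondecreasing $h$-Lipschitz functions on $[0,T]$ that vanish at $0$.

**Lemma 1.** *Let $a,a',f$ be nondecreasing and vanish at $0$, and let $e\ge0$ be a constant.*

*(a) We have $\Psi_Ga\in\mathcal F$ and $\Psi_Ga\le a$. The increment of $\Psi_Ga$ over $[s,t]$ is at most $h|G\cap[s,t]|$. If $a\ge a'-e$, then $\Psi_Ga\ge\Psi_Ga'-e$.*

*(b) For $0\le\gamma\le1$, $\Psi_G(\gamma a)\ge\gamma\Psi_Ga$. If $G\subseteq G'$, then $\Psi_G(\Psi_{G'}a+f)=\Psi_G(a+f)$.*

*(c) If $X\in\mathcal F$ and $a\ge X-e$, then $\Psi_Ga(t)\ge X(t)-e-\int_{[0,t]\setminus G}dX$.*

*Proof.* Part (a) and the inequality in (b) follow directly from (1). At time $t$, the left side of the identity in (b) is
$$
\inf_{r\le s\le t}\{a(r)+h|G'\cap[r,s]|+f(s)+h|G\cap[s,t]|\},
$$
and $s=r$ is optimal for each $r$. For (c), use $h|G\cap[s,t]|\ge X(t)-X(s)-\int_{[0,t]\setminus G}dX$ in (1). ∎

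## 3. Zone Plans

In this section we prove Theorem 1. By Lemma 1(b), applying $\Psi_{[0,T]}$ to each demand changes no output, and it changes $L(u)$ by an amount independent of $u$. We may therefore assume that all demands lie in $\mathcal F$. Choose the unit of traffic so that $hT=1$. All flows then take values in $[0,1]$. Constants $C$ depend only on $h,\ell,T,\kappa$.

Fix $0<\delta\le1/2$. By compactness, $\mathcal F$ can be partitioned into a finite number $\nu$ of *types*, each of diameter at most $\delta$ in the supremum norm. Set
$$
N_0=\lceil1/\delta\rceil,\qquad N_{r+1}=N_r^8,\qquad R=\lceil4\nu/\delta^2\rceil,\qquad N=N_R.
$$
Until Step (4) of Section 3.3, assume that $N$ divides $n$.

Fix the demands and a control $u$. We construct a zone plan of cost at most $L(u)+C\delta$. Write $X_{i0}=A_i$ and $Y_{0j}=B_j$. By (2),
$$
\tilde X_{ij}=X_{ij}-pj\ \text{ is nonincreasing in }j,\qquad
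\tilde Y_{ij}=Y_{ij}-pi\ \text{ is nonincreasing in }i.\tag{5}
$$

### 3.1 Representative Streets

For index sets $I,I'$, let $d^X_k(I,I')$ be the total variation distance between the empirical type distributions of $(X_{ik})_{i\in I}$ and $(X_{ik})_{i\in I'}$. Define $d^Y_k$ in the same way from $(Y_{kj})_j$, and put
$$
\Delta=d_0^X+d_0^Y+\frac1n\sum_{k=1}^n(d_k^X+d_k^Y)\le4.
$$

**Lemma 2.** *There is an integer $K\ge\max\{4,1/\delta\}$, with $K^4$ dividing $N$, that has the following property. Cut $\{1,\dots,n\}$ into $K$ equal intervals, called bands. Cut each band into $M=K^3$ equal intervals, called cells. For a cell $S$, let $I(S)$ be its band and let $W(S)$ be the union of the $M$ cells preceding it. In the first band, set $W(S)=S$. Then a uniformly random cell satisfies*
$$
E[\Delta(S,I(S))+\Delta(S,W(S))]\le8\delta.
$$

*Proof.* Encode types by the coordinate vectors of $\mathbb R^\nu$. Let $f_i$ concatenate the codes of $X_{i0}$ and $Y_{0i}$ with $n^{-1/2}$ times the codes of $X_{ik}$ and $Y_{ki}$, $1\le k\le n$. Then $\|f_i\|_2^2=4$. Writing $f(I)$ for the mean over $I$, Cauchy–Schwarz gives
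$$
\Delta(I,I')\le\sqrt\nu\,\|f(I)-f(I')\|_2.
$$

At level $r$, partition the indices into $N_r$ equal intervals. The mean of $\|f(I)\|_2^2$ over these intervals lies in $[0,4]$. Its increase from level $r$ to $r+1$ is $E\|f(S)-f(S^*)\|_2^2$, where $S$ is a random interval of level $r+1$ and $S^*$ is its parent. For some $r<R$ the increase is at most $\delta^2/\nu$, so $E\Delta(S,S^*)\le\delta$.

Take $K=N_r^2$. The cells are then the intervals of level $r+1$, and each parent consists of $N_r$ bands. Convexity gives $E\Delta(I(S),S^*)\le\delta$, so $E\Delta(S,I(S))\le2\delta$.

The cell $S$ lies in the first band of its parent with probability $1/N_r\le\delta$. Otherwise $W(S)\subseteq S^*$, and $\Delta(W(S),S^*)$ is at most the mean of $\Delta(S',S^*)$ over the cells $S'\subseteq W(S)$. Each cell belongs to at most $M$ of these windows. Hence $E\Delta(S,W(S))\le2\delta+4\delta$. ∎

### 3.2 Zone Schedules

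Put $\eta=\ell/K^2$. The *slots* are the intervals $[k\eta,(k+1)\eta]\cap[0,T]$ for integers $0\le k<T/\eta$. Let $\mathcal T$ be the set of their right endpoints, so that $|\mathcal T|\le CK^2$.

**Lemma 3.** *Let $S=[i_0,i_1]$ be a cell of rows and $S'=[j_0,j_1]$ a cell of columns. There is a schedule $(G,H)$, made of slots, such that for all $i\in S$ and $j\in S'$,*
$$
\begin{aligned}
\int_{[0,T]\setminus G}dX_{ij_0}&\le CK^{-2}+\sum_{t\in\mathcal T}(\tilde X_{ij_0}-\tilde X_{ij_1})(t),\\
\int_{[0,T]\setminus H}dY_{i_0j}&\le \sum_{t\in\mathcal T}(\tilde Y_{i_0j}-\tilde Y_{i_1j})(t).
\end{aligned}
$$

*Proof.* Call a slot *open* for row $i$ if it meets $G_{ij}$ for every $j\in S'$. If a slot $[s,t]$ is not open, some $X_{ij}$ with $j\in S'$ is constant on it. The increment of $X_{ij_0}$ over the slot then equals that of $\tilde X_{ij_0}-\tilde X_{ij}$. By (5), this increment is at most $(\tilde X_{ij_0}-\tilde X_{ij_1})(t)$. The same definition and estimate apply to columns.

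Let $\mathcal G$ index the slots open for some row of $S$, and let $\mathcal H$ index those open for some column of $S'$. Each of these rows crosses each of these columns. The clearance constraint therefore gives $|k-k'|\ge K^2-1$ for $k\in\mathcal G$ and $k'\in\mathcal H$.

Delete from $\mathcal G$ the indices whose distance $d$ from $\mathcal H$ is $K^2-1$ or $K^2$. The two remaining families of slots form a schedule $(G,H)$. Two deleted indices with the same $d$, and with a nearest element of $\mathcal H$ on the same side, differ by at least $2d$. Thus at most $C$ slots are deleted, and each carries flow at most $h\eta$. ∎

The next lemma compares a run of synchronized lights with a single light. It holds symmetrically for columns.

**Lemma 4.** *Suppose that, under some control, row $i$ has the same GREEN set $G$ at columns $j,\dots,j+w-1$. Then $X_{ik}\ge q^w\Psi_GA_{ij}$ at each of these columns $k$, and*
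$$
A_{i,j+w}\ge q^w\,\Psi_G\Big(A_{ij}+p\sum_{k=j}^{j+w-1}Y_{ik}\Big).
$$

*Proof.* Let $F_k=A_{ij}+p\sum_{j\le k'<k}Y_{ik'}$. We claim that $\Psi_GA_{ik}\ge q^{k-j}\Psi_GF_k$ for $j\le k\le j+w$. This is clear for $k=j$. If it holds at some $k<j+w$, then
$$
A_{i,k+1}\ge q^{k+1-j}(\Psi_GF_k+pY_{ik}),
$$
and Lemma 1(b) gives the claim at $k+1$. Both assertions follow from Lemma 1(a). ∎

### 3.3 Cost Comparison

**(1) The plan.** Let $I_1,\dots,I_K$ be the bands of Lemma 2. Set $w=n/K$, $\gamma=q^w$ and $\beta=\kappa/K$, so that $1-\gamma\le pw\le\beta$.

Choose two independent uniform positions in $\{1,\dots,M\}$. Let $S_a$ be the cell of $I_a$ at the first position, and $S'_b$ the cell of $I_b$ at the second. Let $i_a$ and $j_b$ be their first elements, and put $W_b=W(S'_b)$. In Steps (1)–(3), expectations refer only to these two positions.

On the zone $I_a\times I_b$, use the schedule $(G^{ab},H^{ab})$ that Lemma 3 gives for $S_a\times S'_b$. This defines a zone plan $v$ of order $N$. Hats denote the flows under $v$.

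Match the rows of $I_a$ with $M$ copies of the rows of $S_a$, preserving the type of the demand as often as possible. This gives an $M$-to-one map $\pi:I_a\to S_a$ with
$$
\frac1w\sum_{i\in I_a}\|A_i-A_{\pi(i)}\|_\infty\le\delta+d_0^X(S_a,I_a).\tag{6}
$$
Define $\pi':I_b\to S'_b$ for columns in the same way. For $0\le a,b\le K$, with $i_0=j_0=0$, set
$$
U_{ib}=X_{\pi(i),j_b},\qquad V_{aj}=Y_{i_a,\pi'(j)}.
$$
We measure how far the new flows fall short of these targets by
$$
e_{ib}=\sup_t(\gamma U_{ib}-\hat A_{i,bw+1})^+,\qquad
e'_{aj}=\sup_t(\gamma V_{aj}-\hat B_{aw+1,j})^+.
$$
For $i\in I_a$ and $j\in I_b$, also put
$$
m_{ib}=\int_{[0,T]\setminus G^{ab}}dU_{ib},\qquad m'_{aj}=\int_{[0,T]\setminus H^{ab}}dV_{aj}.
$$
Let $\bar e_{ab},\bar m_{ab}$ be the averages over $i\in I_a$, and $\bar e'_{ab},\bar m'_{ab}$ the averages over $j\in I_b$.

For a fixed street and time, the differences in Lemma 3 sum over all cells to at most $1+\kappa$, by (5). Each cell is selected with probability $1/M$. Therefore
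$$
\frac1K\sum_{a,b=1}^KE[\bar m_{ab}+\bar m'_{ab}]\le\frac CK+\frac{CK^2}M\le C\delta.\tag{7}
$$

**(2) Errors across one zone.** Let $i\in I_a$ and $j\in I_b$. By (5), $V_{aj}\le\gamma V_{a-1,j}+2\beta$. The input of column $j$ to the zone is thus at least $V_{aj}-2\beta-e'_{a-1,j}$. Lemmas 4 and 1(c), followed by (5), give
$$
\hat Y_{ij}\ge V_{aj}-3\beta-e'_{a-1,j}-m'_{aj}
\ge Y_{\pi(i),\pi'(j)}-4\beta-e'_{a-1,j}-m'_{aj}.
$$
The means of $Y_{\pi(i),j}$ over $j\in S'_b$ and over $j\in W_b$ differ uniformly by at most $\delta+d^Y_{\pi(i)}(S'_b,W_b)$. Put
$$
r_{ib}=\bar m'_{ab}+4\beta+\delta+d^Y_{\pi(i)}(S'_b,W_b).
$$
For $b\ge2$ we have $|W_b|=w$, so
$$
p\sum_{j\in I_b}\hat Y_{ij}\ge p\sum_{j\in W_b}Y_{\pi(i),j}-\beta(\bar e'_{a-1,b}+r_{ib}).
$$
Since $W_b=[j_{b-1},j_b)$, iterating (2) under the original control gives
$$
U_{ib}\le\gamma U_{i,b-1}+p\sum_{j\in W_b}Y_{\pi(i),j}.
$$
Combining these two inequalities,
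$$
\hat A_{i,(b-1)w+1}+p\sum_{j\in I_b}\hat Y_{ij}\ge U_{ib}-e_{i,b-1}-\beta(\bar e'_{a-1,b}+r_{ib}).
$$
For $b=1$, the left side is at least $U_{i1}-e_{i0}-2\beta$, by (5). In either case, apply Lemmas 4 and 1(c) to row $i$ and average over $i\in I_a$. We obtain
$$
\bar e_{ab}\le\bar e_{a,b-1}+\beta\bar e'_{a-1,b}+s_{ab},\tag{8}
$$
where
$$
s_{ab}=\bar m_{ab}+\frac\beta w\sum_{i\in I_a}r_{ib}+2\beta\,\mathbf 1_{\{b=1\}}.
$$
Symmetrically, $\bar e'_{ab}\le\bar e'_{a-1,b}+\beta\bar e_{a,b-1}+s'_{ab}$.

If $i$ and $b$ are chosen uniformly and independently, then $\pi(i)$ is a uniform row, independent of the uniform cell $S'_b$. Hence Lemma 2, (6) and (7) imply
$$
\frac1KE\Big[\sum_a\bar e_{a0}+\sum_b\bar e'_{0b}+\sum_{a,b}(s_{ab}+s'_{ab})\Big]\le C\delta.\tag{9}
$$

**(3) Errors at the exits.** Add (8) and its counterpart for columns, multiply by $(1+\beta)^{-a-b}$, and sum over the zones. The interior error terms cancel. Since $(1+\beta)^{2K}\le e^{2\kappa}$, (9) gives
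$$
\frac1KE\Big[\sum_a\bar e_{aK}+\sum_b\bar e'_{Kb}\Big]\le C\delta.
$$
By (2) and (5),
$$
A_{\pi(i),n+1}\le U_{iK}+\beta\le\hat A_{i,n+1}+e_{iK}+2\beta.
$$
Also, $E\sum_iA_{\pi(i),n+1}=\sum_iA_{i,n+1}$. The same statements hold for columns, so (3) yields $E[L(v)]\le L(u)+C\delta$. Some choice of the two positions therefore gives $L(v)\le L(u)+C\delta$.

**(4) General $n$.** For $n\ge N$, enlarge the grid to size $n'=N\lceil n/N\rceil\le2n$ by adding streets with zero demand on the north and east. Then $p\le2\kappa/n'$. Extend $u$ by giving permanent GREEN to columns where $i>n$, and to rows where $i\le n<j$.

Each added intersection holds at most $p$ units of traffic, so the total content grows by at most $3nNp\le3\kappa N$. Apply Step (3) to the enlarged grid and restrict the resulting plan to the original one. The added intersections are downstream and do not affect the original queues. The restricted plan thus satisfies
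$$
L(v)\le L(u)+3\kappa N/n+2C\delta.
$$
Choose $\delta$ small and then $n_0$ large. Since $u$ was arbitrary and there are finitely many zone plans, Theorem 1(a) follows.

**(5) Independent demands.** Fix a plan and replace one demand by another element of $\mathcal F$. At each intersection, by Lemma 1(a) and (2), the sum of the supremum norms of the changes in the two outgoing flows is at most the corresponding sum for the incoming flows. Summing over the grid and using (3), the cost changes by at most $2/n$.

By the inequality of Efron and Stein (1981), a function of $m$ independent variables that changes by at most $c$ when one is replaced has variance at most $mc^2/2$. Thus $\operatorname{Var}L(v)\le4/n$. If $\mathcal V$ is the set of zone plans of order $N$, then
$$
\min_{v\in\mathcal V}E[L(v)]\le E\Big[\min_{v\in\mathcal V}L(v)\Big]+\frac{2|\mathcal V|}{\sqrt n}
\le J_n^{\rm cl}+\varepsilon+\frac{2|\mathcal V|}{\sqrt n}.
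$$
Since $|\mathcal V|$ is bounded independently of $n$, increasing $n_0$ proves Theorem 1(b). ∎

## 4. Common Plans

We now take $p=0$ and assume i.i.d. demands in each direction. Iterating (1), the content of row $i$ is
$$
\sum_jx_{ij}(t)=\sup_{0\le s_0\le\dots\le s_n=t}\Big\{A_i(t)-A_i(s_0)-h\sum_j|G_{ij}\cap[s_{j-1},s_j]|\Big\}.\tag{10}
$$
This is at least $A_i(t)-\Psi_{G_{ii}}A_i(t)$, and the analogous bound holds for column $i$. Every deterministic control therefore has expected cost at least $\varphi_T$.

Under a common plan, $\Psi_G\Psi_G=\Psi_G$, so a queue forms only at the first light of each street. Hence $J_n^{\rm pre}=\varphi_T$, and common plans suffice. To bound $J_n^{\rm cl}$, we show that any control is locally described by a bounded number of switching times that vary monotonically in space.

### 4.1 Monotone Switching Times

Let $P=\lfloor2T/\ell\rfloor+1$. Given labels $\chi\in\{\text{row},\text{column}\}^P$ and times $\tau\in[-\ell,T]^P$, put
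$$
\sigma_k=\max\big(\{0\}\cup\{\tau_{k'}+\ell:\ k'<k,\ \chi_{k'}\ne\chi_k\}\big).
$$
Let $G(\chi,\tau)$ be the union of the intervals $[\sigma_k,\tau_k]$ labeled "row", and $H(\chi,\tau)$ the union of the others. An interval with $\sigma_k>\tau_k$ is empty. This pair is always a schedule. Moreover, (1) gives
$$
|L_0(a,G(\chi,\tau))-L_0(a,G(\chi,\tau'))|\le2Ph\,\|\tau-\tau'\|_\infty,\tag{11}
$$
and likewise for $H$.

Fix the demands and a control. Let $\bar x_{ij},\bar y_{ij}$ be the time averages of the queue contents over $[0,T]$.

**Lemma 5.** *For any block $[i_0,i_1]\times[j_0,j_1]$ there are labels $\chi$ and vectors $\tau(i,j)\in[-\ell,T]^P$, coordinatewise nondecreasing in both $i$ and $j$, such that throughout the block*
$$
\begin{aligned}
L_0\big(A_i,G(\chi,\tau(i,j))\big)&\le\sum_{k\le j}\bar x_{ik}+P\sum_{j_0<k\le j_1}\bar x_{ik},\\
L_0\big(B_j,H(\chi,\tau(i,j))\big)&\le\sum_{k\le i}\bar y_{kj}+P\sum_{i_0<k\le i_1}\bar y_{kj}.
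\end{aligned}
$$

*Proof.* A *vehicle* of row $i$ is a level $z\in(0,X_{ij_0}(T)]$. It passes $(i,j)$ at time
$$
t_{ij}(z)=\inf\{t\le T:X_{ij}(t)\ge z\},\qquad\inf\emptyset=\infty.
$$
These times are nondecreasing in $j$. When finite, $t_{ij}(z)$ belongs to $G_{ij}$, by Lemma 1(a) and because $G_{ij}$ is closed. Call $t_{ij_0}(z)$ the *entry time*. The vehicle is *fast* if $t_{ij_1}(z)\le t_{ij_0}(z)+\ell/2$, and *slow* otherwise. Use the same terms for columns.

A fast row vehicle and a fast column vehicle pass their common intersection at least $\ell$ apart. Their entry times therefore differ by at least $\ell/2$, and the one that enters first passes first. In particular, the window $[(k-1)\ell/2,k\ell/2)$ contains entry times of fast vehicles of at most one direction. Let $\chi_k$ be that direction, chosen arbitrarily if there is none.

If $\chi_k=\text{row}$, let $\tau_k(i,j)$ be the supremum of $t_{i'j}(z)$ over the fast vehicles of rows $i_0\le i'\le i$ that enter in window $k$. Set it to $-\ell$ if there are none. Define it symmetrically if $\chi_k=\text{column}$. These functions are nondecreasing in both arguments.

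Consider a fast vehicle $z$ of row $i$ that enters in window $k$. Clearly $t_{ij}(z)\le\tau_k(i,j)$. Any fast vehicle of a column $j'\le j$ that enters in an earlier window passes $(i,j')$ no later than $t_{ij'}(z)-\ell\le t_{ij}(z)-\ell$. Hence $t_{ij}(z)\ge\sigma_k$, and so $t_{ij}(z)\in G(\chi,\tau(i,j))$.

Only slow vehicles, therefore, contribute to $dX_{ij}$ outside this GREEN set. Since $A_i\ge X_{ij}$, Lemma 1(c) gives
$$
L_0\big(A_i,G(\chi,\tau(i,j))\big)\le\sum_{k\le j}\bar x_{ik}+\frac1T\int_{\rm slow}(T-t_{ij_0}(z))\,dz.
$$
Because $P\ge1$ and $P\ell/2>T$, every slow vehicle satisfies
$$
T-t_{ij_0}(z)\le P\big(\min\{t_{ij_1}(z),T\}-t_{ij_0}(z)\big).
$$
The integral of the last bracket over all vehicles is $\int_0^T(X_{ij_0}-X_{ij_1})\,dt=T\sum_{j_0<k\le j_1}\bar x_{ik}$. This proves the first inequality, and the second is symmetric. ∎

### 4.2 Finite-Horizon Cost

For an interval $I$ of rows, define
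$$
Z_I=\sup_{\chi,\tau}\sum_{i\in I}\Big(E\big[L_0(A_1,G(\chi,\tau(i)))\big]-L_0(A_i,G(\chi,\tau(i)))\Big),
$$
where $\tau$ ranges over the coordinatewise nondecreasing maps $I\to[-\ell,T]^P$. Define $Z'_I$ in the same way for columns.

**Lemma 6.** *Both $E[Z_I]$ and $E[Z'_I]$ are at most $C\sqrt{|I|}$, where $C$ depends only on $h,\ell,T$.*

*Proof.* We use two results from van der Vaart and Wellner (1996).

- For a separable process with sub-Gaussian increments in a metric $d$, the expected oscillation is at most a universal constant times $\int_0^\infty\sqrt{\log\mathcal N(r,d)}\,dr$. Here $\mathcal N$ is the covering number (Corollary 2.2.8).
- For any probability measure $Q$ on $\mathbb R$, the monotone functions into $[0,1]$ have logarithmic covering number at most a universal constant times $1/r$ in $L^2(Q)$ (Theorem 2.7.5).

Fix $\chi$. By (11) and Hoeffding's inequality, the sum defining $Z_I$ has sub-Gaussian increments in the metric
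$$
d(\tau,\tau')=2Ph\Big(\sum_{i\in I}\|\tau(i)-\tau'(i)\|_2^2\Big)^{1/2}.
$$
The diameter is at most $C\sqrt{|I|}$. Covering each coordinate separately gives $\log\mathcal N(r\sqrt{|I|},d)\le C/r$. The expected oscillation is therefore at most $C\sqrt{|I|}$.

At $\tau\equiv-\ell$, the sum has mean zero and does not depend on $\chi$. Adding the oscillations for the $2^P$ choices of $\chi$ proves the lemma. ∎

*Proof of Theorem 2.* Partition $\{1,\dots,n\}$ into consecutive intervals. An interval starting at $s$ has size $\max\{1,\lfloor s/P\rfloor\}$, and the last one is truncated at $n$. At most $2P$ intervals start in $[2^r,2^{r+1})$, and each has size less than $2^{r+1}$. Hence $\sum_I\sqrt{|I|}\le C\sqrt n$.

Use this partition for both rows and columns, and apply Lemma 5 to every block. Sum both inequalities over all $n^2$ intersections.

On the right, let column $k$ belong to the interval $I=[j_0,j_1]$. The coefficient of $\bar x_{ik}$ is
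$$
n-k+1+P|I|\,\mathbf 1_{\{k>j_0\}}\le n,
$$
since $k>j_0$ implies $P|I|\le j_0\le k-1$. The same bound holds for the column queues, so the right side is at most $n^2L(u)$.

On the left, the two mean costs of any fixed schedule add up to at least $\varphi_T$. By monotonicity, replacing actual costs by mean costs increases the sum by at most $Z_I$ for each column $j$ and row interval $I$. The symmetric statement holds with $Z'_I$. Thus every control satisfies
$$
L(u)\ge\varphi_T-\frac1n\sum_I(Z_I+Z'_I).
$$
The right side does not depend on $u$, and Lemma 6 gives $J_n^{\rm cl}\ge\varphi_T-Cn^{-1/2}$. Sharpness is proved in Section 5. ∎

### 4.3 Long-Run Cost

*Proof of Theorem 3.* Periodic common plans give $\bar J_n\le\varphi_{\rm per}$. By (10), emptying the grid at each multiple of $T$ can only lower its content. Applying Theorem 2 to each of these time intervals gives $\bar J_n\ge\varphi_T-Cn^{-1/2}$. Hence
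$$
\liminf_{n\to\infty}\bar J_n\ge\varphi:=\sup_T\varphi_T.
$$
It remains to show that $\varphi_{\rm per}\le\varphi$ when $\varphi<\infty$.

**(1) Choosing a piece of a schedule.** Fix $0<\varepsilon<1/4$ and put $\Lambda=3(\varphi+\varepsilon)/\varepsilon$. For large $T$, take a schedule $(G,H)$ whose expected cost at an isolated intersection is at most $\varphi+\varepsilon$. Let $g(t)$ be its expected total content.

By the Hardy–Littlewood maximal inequality, the endpoints of the intervals on which $g$ has mean above $\Lambda$ form a set of measure at most $2\Lambda^{-1}\int_0^Tg<\varepsilon T$. Choose $t_0\in[0,\varepsilon T]$ and $t_1\in[(1-\varepsilon)T,T]$ outside this set. Since $g$ increases at a bounded rate, we also have $g(t_1)\le\Lambda$.

**(2) Spare capacity.** We argue for the row, with demand $A$ of rate $\lambda$. The column is treated identically. By (4) and monotone convergence, there are $\rho,\delta>0$, independent of $T$, such that
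$$
E\sup_{0\le s\le\rho}\{A(0)-A(-s)-(\lambda+3\delta)s\}>2\Lambda.\tag{12}
$$
We claim that every interval $I\subseteq[0,T]$ with an endpoint at $t_0$ or $t_1$ satisfies
$$
h|G\cap I|\ge(\lambda+3\delta)(|I|-2\rho).\tag{13}
$$
We may assume that $|I|\ge2\rho$. Let $I'$ be $I$ without its first $\rho$ time units. For $t\in I'$, stationarity and (1) give
$$
g(t)\ge E\sup_{0\le s\le\rho}\{A(0)-A(-s)-h|G\cap[t-s,t]|\}.
$$
Average over $t\in I'$ and move the average inside the supremum. The left side becomes at most $2\Lambda$, and the averaged service term is at most $sh|G\cap I|/|I'|$. Comparison with (12) gives $h|G\cap I|>(\lambda+3\delta)|I'|$, which proves (13).

**(3) Repeating the piece.** Repeat the schedule on $[t_0,t_1]$, followed by an all-RED interval of length $\ell$. The period is $\Theta=t_1-t_0+\ell$.

An interval $[s,t]$ containing a multiple of $\Theta$ splits into at most $(t-s)/\Theta+2$ pieces, each an initial or final part of a period. By (13), a piece of length $d$ offers service at least $(\lambda+3\delta)(d-2\rho-\ell)$. For large $T$, the total service is therefore at least $(\lambda+2\delta)(t-s)-C_1$, with $C_1$ independent of $T$.

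At time $t=k\Theta+r$, where $0\le r<\Theta$, the content is a supremum over starting times $s\le t$. The times $s\ge k\Theta$ give the content of a queue started empty at $k\Theta$. Over one period, the expected integral of these contents for the two directions is at most $\int_{t_0}^{t_1}g+O(1)$. Here the final all-RED interval is controlled by $g(t_1)\le\Lambda$.

The times $s<k\Theta$ add at most $E(W+C_1-\delta r)^+$ to the expected content, where
$$
W=\sup_{s\ge0}\{A(0)-A(-s)-(\lambda+\delta)s\}.
$$
By (4), $W$ is integrable, so this term tends to zero as $r\to\infty$. Its average over a period tends to zero as $T\to\infty$. The periodic schedule thus has long-run cost at most $(\varphi+\varepsilon)/(1-2\varepsilon)+o(1)$. Letting $T\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

**Remark (blocking).** Theorems 2 and 3 remain true if the interior queues have finite capacities and a full queue blocks the light upstream. Blocked outputs are still bounded by their inputs and by the available service. By (1) and induction they are at most the outputs in (2), so blocking cannot lower the cost. Common plans form no interior queues and are unaffected.

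## 5. A Matching Example

Let $p=0$ and $T\ge2\ell$. Independently for each street, a platoon of size $h\ell/2$ arrives at time $0$ with probability $1/2$. There is no other traffic.

The expected cost of a schedule at an isolated intersection is half its cost when both platoons are present. In that case, the total discharge by time $t$ is at most $\min\{ht,h\ell/2\}$ if only one direction has been served. It is at most $\min\{h(t-\ell),h\ell\}$ if both have been served. The schedule
$$
G=[0,\ell/2],\qquad H=[3\ell/2,2\ell]
$$
attains the larger of these bounds at every $t$. It therefore attains $\varphi_T$, as does the schedule with the directions exchanged.

Serving a platoon second rather than first increases $L_0$ by $D=3h\ell^2/(4T)$. Let $\xi$ and $\xi'$ be the numbers of loaded rows and columns. Consider the controller that counts the initial queues and serves the busier direction first throughout the grid. It shows that
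$$
J_n^{\rm pre}-J_n^{\rm cl}\ge\frac D{2n}E|\xi-\xi'|
=\frac D2\binom{2n}n4^{-n}\ge\frac D{4\sqrt n}.
$$
This completes the proof of Theorem 2. The controller uses no future information, so the order $n^{-1/2}$ is also sharp for causal controllers.

If instead all rows share one such demand, and all columns share a second independent one, the same controller gains $D/4$ for every $n$. Independence therefore cannot be dropped from Theorem 1(b). Theorem 1(a) still applies: under any dependence, a nearly optimal clairvoyant controller need only select from a bounded library of plans.

## 6. Conclusions and Future Work

We have shown that, in a flow model of a large one-way grid with clearance times and few turns, optimal control over a fixed horizon is approximated by boundedly many synchronized zones. The benefit of responding to independent fluctuations on individual streets then vanishes, although responding to fluctuations shared by many streets can remain valuable. Without turns, and with i.i.d. demands in each direction, the problem reduces asymptotically to timing one intersection in advance.

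These results are asymptotic. The threshold $n_0$ obtained in Theorem 1 is far larger than any city grid, and the constants depend on the horizon. The plans constructed need not respect a minimum GREEN time. The periodic schedules in Theorem 3 may have several GREEN intervals per direction in each period, and we have not shown that one suffices. It remains to determine the value of feedback under minimum GREEN constraints, random saturation flows, and two-way traffic with transit delays.
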